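# An Elementary Proof of the Sample Bounds for Agnostic Active Learning of Single Index Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A single index model predicts the label of $x\in\mathbb R^d$ by $f(\langle w,x\rangle)$, for a weight vector $w$ and a scalar link $f$. Gajjar, Xu, Hegde and Musco (2023b) bounded the number of leverage score samples needed to fit such a model under adversarial noise: $\tilde O(d)$ for a known Lipschitz link and $\tilde O(d^{3/2})$ for an unknown one. Their proof and its successors rely on Dudley's entropy integral. We give one short, self-contained proof of both results, based on Pythagoras' theorem, a computation with fair coins, and Markov's inequality. For fixed accuracy, it gives the smaller bounds $O(d\log d)$ and $O(d\log n)$. We also identify a feasibility hypothesis that the original statements need, and prove guarantees both with and without it.

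**Keywords:** active learning, leverage scores, single index models, greedy approximation

## 1. Introduction

Single index models extend linear regression by passing the linear prediction through a nonlinear link. They serve as inexpensive surrogates for numerical simulations, where each label may cost a full solve of a differential equation. The learner then knows all candidate inputs and wants to label as few as possible. Since the surrogate is rarely exact, the guarantee should hold for arbitrary labels.

Gajjar et al. (2023a) gave such a guarantee with $\tilde O(d^2)$ leverage score samples, for a known Lipschitz link. Gajjar et al. (2023b) lowered this to $\tilde O(d)$, and obtained $\tilde O(d^{3/2})$ for an unknown link. These two results are our subject. Their proofs combine symmetrization, Dudley's inequality, dual Sudakov minoration, a matrix Chernoff bound and concentration of measure.

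Later work strengthened the results with similar tools. Gajjar et al. (2024) replaced a norm constraint by a penalty, and reached $O(L^4\varepsilon^{-2}d(\log^2n+\log^3d))$ samples for an unknown $L$-Lipschitz link. Huang et al. (2024) treated $\ell_p$ losses. Li and Tai (2025) obtained approximation factor $1+\varepsilon$ for a known link, and In et al. (2026) did so for an unknown link. The last paper simplifies the entropy estimate for Lipschitz functions, but still inserts it into Dudley's integral.

### 1.1 Contribution

We analyse the following problem without any of these tools.

**Problem 1.** *The input is a matrix $X\in\mathbb R^{n\times d}$ of rank $d$ with rows $x_1,\dots,x_n$, a class $\mathcal F$ of links, and a hidden vector $y\in\mathbb R^n$. Read few entries of $y$, and return $f\in\mathcal F$ and $w\in\mathbb R^d$ for which $\sum_j(f(\langle x_j,w\rangle)-y_j)^2$ is nearly minimal.*

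The entries are chosen at random according to the following scores.

**Definition 2** (Leverage score)**.** *Row $j$ has leverage score $\tau_j=x_j^\top(X^\top X)^{-1}x_j$. These scores lie in $[0,1]$ and sum to $d$.*

We prove the guarantees of Gajjar et al. (2023b) for their constrained estimator, with fewer samples. For the penalised estimator, the same proof needs only:

- $O(Kd\log(Kd))$ samples for a known link, where $K=L^2/\varepsilon$;
- $O(Kd\log(Kn))$ samples for an unknown link.

The simplification comes from proving a weaker intermediate statement. Earlier proofs bound a two-sided sampling error. We show only that sampling cannot make a prediction error look much smaller than it is. For this it suffices to count the rows on which the error exceeds a threshold, and to integrate over the threshold. A single run of a greedy algorithm pays for all thresholds at once.

The closest argument we know is the restricted isometry proof of Haviv and Regev (2015), following Bourgain (2014). It also approximates each level set at a precision matched to its height, as did Bourgain et al. (1989). The other ingredients have precedents too:

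- The greedy algorithm is matching pursuit (Mallat and Zhang, 1993). Zhang (2002) and Temlyakov (2020) used mistake bounds and greedy approximation to build sup-norm covers.
- The double sample is due to Vapnik and Chervonenkis (1971). We use it as in margin bounds (Bartlett, 1998).
- Mendelson (2015) emphasised that regression needs only a lower bound on the empirical quadratic term.
- Our net of links is the zigzag construction of Kolmogorov and Tikhomirov (1959), on a grid that is finer near zero as in Gajjar et al. (2024).
- The passage from an embedding to a regression guarantee follows Gajjar et al. (2023a, 2024).

Our contribution is to combine these ideas through the integrated bound of Lemma 6. No cited result is used as a black box.

**Organization.** Sections 2 and 3 fix the setting, and Section 4 states the theorems. Appendices A–C contain complete proofs.

## 2. Notation

We write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. The norm $\|\cdot\|$ is Euclidean, and $B(R)=\{w\in\mathbb R^d:\|w\|\le R\}$. Scalar functions act on vectors entrywise. We set $\log t=\max\{1,\ln t\}$. The letters $c,C$ denote positive universal constants, and $a\lesssim b$ means $a\le Cb$.

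## 3. Preliminaries

The loss in Problem 1 is $\mathcal L(f,w)=\|f(Xw)-y\|^2$.

### 3.1 Assumption on the function class

Let $\mathrm{Lip}_L$ be the set of $L$-Lipschitz functions $f:\mathbb R\to\mathbb R$ with $f(0)=0$. The class $\mathcal F$ is either a single member of $\mathrm{Lip}_L$ or all of it. The normalisation at zero is used in the proof of Lemma 7 of Gajjar et al. (2023b), and is explicit in Gajjar et al. (2024). For a known link, it is arranged by subtracting $f(0)$ from the link and the labels.

### 3.2 Accuracy goal

Fix a minimiser $(f^\star,w^\star)$ of $\mathcal L$ over $\mathcal F\times\mathbb R^d$, and call its loss $\mathsf{OPT}$. We never use its optimality, so any fixed pair may take its place.

**Definition 3** ($\varepsilon$-accuracy)**.** *A pair $(f,w)$ is $\varepsilon$-accurate if $\mathcal L(f,w)\le C\cdot\mathsf{OPT}+\varepsilon\|Xw^\star\|^2$.*

Throughout, $0<\varepsilon\le\min\{1,L^2\}$. The original proof likewise assumes $\varepsilon\le cL^2$.

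### 3.3 Subsampled regression

Draw $j_1,\dots,j_m$ independently from the distribution $p_j=\tau_j/d$. Define $S\in\mathbb R^{m\times n}$ and the sampled loss by
$$(Sv)_i=\frac{v_{j_i}}{\sqrt{mp_{j_i}}},\qquad \hat{\mathcal L}(f,w)=\|Sf(Xw)-Sy\|^2.$$
Every fixed $v$ satisfies $\mathbb E\|Sv\|^2\le\|v\|^2$. By Markov's inequality,
$$\|Sv\|^2\le500\|v\|^2\quad\text{with probability at least }0.998.\tag{1}$$

## 4. Main results

For $\lambda>0$, let $\mathcal R_\lambda=\{w:\lambda\|SXw\|^2\le\|Sy\|^2\}$. The constrained and penalised estimators solve, respectively,
$$\min_{f\in\mathcal F,\ w\in\mathcal R_\lambda}\hat{\mathcal L}(f,w),\tag{2}$$
$$\min_{f\in\mathcal F,\ w\in\mathbb R^d}\hat{\mathcal L}(f,w)+\lambda\|Xw\|^2.\tag{3}$$
Gajjar et al. (2023b) use (2) with $\lambda=\varepsilon L^2$.

### 4.1 The case of fixed $f$

**Theorem 4** (Known link)**.** *There are universal constants $C_0,C$ with the following property. Let $\mathcal F=\{f^\star\}\subset\mathrm{Lip}_L$ and $m\ge CKd\log(Kd)$, with $K$ as specified below. Each of the following holds with probability at least $0.99$.*

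*(a) If $0<\lambda\le L^2$ and $K=L^4/(\varepsilon\lambda)$, every solution of (2) satisfies*
$$\mathcal L(\hat f,\hat w)\le C_0\,\mathsf{OPT}+\Big(\frac\varepsilon2+C_0\lambda\,\mathbf 1[w^\star\notin\mathcal R_\lambda]\Big)\|Xw^\star\|^2.\tag{4}$$
*In particular, it is $\varepsilon$-accurate if $w^\star\in\mathcal R_\lambda$ or if $\lambda\le\varepsilon/(2C_0)$.*

*(b) If $\lambda=\varepsilon/(2C_0)$ and $K=L^2/\varepsilon$, every solution of (3) is $\varepsilon$-accurate.*

**Recovering the original theorem.** For $\lambda=\varepsilon L^2$ we have $K=L^2/\varepsilon^2\ge1$. Theorem 4 of Gajjar et al. (2023b) assumes $m\ge CK^2d\log^3d$, which implies our hypothesis.

Their proof compares $\hat w$ with $w^\star$ by minimality, in the third line of their equation (7). This presupposes $w^\star\in\mathcal R_\lambda$, and in that case (a) gives exactly their conclusion. Otherwise, (a) gives the coefficient $O(\varepsilon(1+L^2))$ in place of $\varepsilon$. For $L=O(1)$ this is their conclusion after dividing $\varepsilon$ by a constant, a step their proof also takes. Part (b) gives $\varepsilon$-accuracy for every $L$, within their sample size and with no feasibility hypothesis.

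**The indicator cannot be dropped.** Take $\lambda=\varepsilon L^2$, $\delta=\sqrt\varepsilon/2$, $X=(1,1+\delta)^\top$ and $y=(0,L\delta)^\top$. The pair $f^\star(t)=L(t-1)_+$, $w^\star=1$ has zero loss, and $\|Xw^\star\|^2<4$.

For every sample, $\|Sy\|\le L\delta\|SX\|$, so every feasible $w$ has $|w|\le1/2$. Under any $L$-Lipschitz link, the two predictions then differ by at most $L\delta/2$, while the labels differ by $L\delta$. The loss is therefore at least $L^2\delta^2/8=\varepsilon L^2/32$. For $L\ge12$ no feasible pair is $\varepsilon$-accurate, whether the link is known or not. Both original statements thus need a qualification such as the one in (4).

**Proof technique.** Normalise the prediction error on each row by the square root of its leverage score. To separate errors above $5s$ from errors below $s$, we need to know $w$ only to precision $s$. A greedy algorithm reaches this precision in some number $k(s)$ of steps, each described by $O(\log m)$ bits. A union bound at threshold $s$ therefore costs $O(k(s)\log m)$ rows. Squared errors are recovered by integrating against $2s\,ds$, and Pythagoras' theorem gives $\int k(s)\,2s\,ds\le1$.

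### 4.2 The case of unknown $f$

**Theorem 5** (Unknown link)**.** *Both parts of Theorem 4 hold for $\mathcal F=\mathrm{Lip}_L$, provided that $m\ge CKd\log(Kn)$.*

**Recovering the original theorem.** Since $\log(Kn)\le\log K+\log d+\log(n/d)$, our sample size is $O(K^{3/2}d^{3/2}\log(n/d))$. We have $K\lesssim L^4/\varepsilon^4$ in part (b), and also in part (a) for both $\lambda=\varepsilon L^2$ and $\lambda=\varepsilon/(2C_0)$. Hence the original hypothesis $m\ge CL^6\varepsilon^{-6}d^{3/2}\log(n/d)$ suffices in all three cases.

**Proof technique.** At threshold $s$ we also describe the link to precision $s$. This takes $O(s^{-1}\log(mn))$ bits, and the weight $2s$ in the integral cancels the factor $s^{-1}$.

## 5. Conclusion

Both sample bounds follow from one counting argument, and an unknown link adds only one term to its final integral. The argument loses a constant factor between sampled and true errors, which Definition 3 allows. It does not reprove the two-sided embedding lemmas of Gajjar et al. (2023b), or the $(1+\varepsilon)$-approximations of Li and Tai (2025) and In et al. (2026). We do not know whether those have equally short proofs.

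## Appendix A. Preliminaries

The leverage scores depend only on the column space of $X$, and the theorems involve $w$ only through $Xw$. We may therefore assume $X^\top X=I$. With $r_j=\|x_j\|$, this gives
$$\|Xw\|=\|w\|,\qquad r_j\le1,\qquad p_j=r_j^2/d.$$

We need one geometric lemma and one probabilistic lemma.

**Lemma 6** (Greedy approximation)**.** *Let $U$ be a nonempty set of at most $2m$ unit vectors in $\mathbb R^d$. There are sets $W_0,W_1,\ldots\subset\mathbb R^d$ with $|W_k|\le(6m^2)^k$ and the following property. For every $w\in B(1)$ and $s\in(1/m,1]$, there are an integer $k_w(s)\ge0$ and a vector $u\in W_{k_w(s)}$ with $\max_{z\in U}|\langle z,w-u\rangle|\le s$. Moreover,*
$$\int_{1/m}^1k_w(s)\,2s\,ds\le1.$$

**Proof** Let $W_k$ consist of all sums of $k$ vectors of the form $(q/m)z$, with $z\in U$ and $q\in\{-m,\dots,m\}$. Each summand has at most $2m(2m+1)\le6m^2$ possible values.

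Start from $u_0=0$. Given $u_k$, choose $z\in U$ for which $b=\langle z,w-u_k\rangle$ has the largest absolute value, and put $\rho_k=|b|$. Round $b$ toward zero to a multiple $t$ of $1/m$, and set $u_{k+1}=u_k+tz$. Since $|b-t|\le\min\{|b|,1/m\}$,
$$\|w-u_k\|^2-\|w-u_{k+1}\|^2=b^2-(b-t)^2\ge(\rho_k^2-m^{-2})_+.\tag{5}$$
In particular $\|w-u_k\|\le1$ throughout, so $|t|\le1$ at every step and $u_k\in W_k$.

Summing (5) gives $\sum_k(\rho_k^2-m^{-2})_+\le1$. For $s>1/m$, only finitely many $\rho_k$ therefore exceed $s$. Let $k_w(s)$ be the first $k$ with $\rho_k\le s$, and take $u=u_{k_w(s)}$. Then $k_w(s)\le\sum_k\mathbf 1[\rho_k>s]$, so
$$\int_{1/m}^1k_w(s)\,2s\,ds\le\sum_k(\rho_k^2-m^{-2})_+\le1.\qquad\blacksquare$$

For the analysis only, draw an independent second sample $j'_1,\dots,j'_m$ from $p$. For $A\subset[n]$, put
$$\Delta(A)=\#\{i:j'_i\in A\}-2\,\#\{i:j_i\in A\}.$$

**Lemma 7** (Fair coins)**.** *Conditionally on the unordered pairs $\{j_i,j'_i\}$, $i\in[m]$, every fixed set $A$ satisfies $\mathbb E\,(3/2)^{\Delta(A)}\le1$.*

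**Proof** The orders within the pairs are decided by independent fair coins, so the expectation is a product over the pairs. A pair with neither or both members in $A$ contributes $0$ or $-1$ to $\Delta(A)$, giving a factor at most $1$. Any other pair contributes $1$ or $-2$ with equal probability, giving the factor $\frac12\big(\frac32+\frac49\big)<1$. ∎

## Appendix B. Proof of Theorem 4

The following lemma serves both theorems. Set
$$\eta=\frac{d\log m}{m}\ \text{ if $\mathcal F$ is a singleton},\qquad \eta=\frac{d\log(mn)}m\ \text{ if }\mathcal F=\mathrm{Lip}_L.$$

**Lemma 8** (One-sided embedding)**.** *Fix $R\ge0$, $f_0\in\mathcal F$ and $w_0\in B(R)$, and write $v_{f,w}=f(Xw)-f_0(Xw_0)$. With probability at least $0.998$,*
$$\|v_{f,w}\|^2\le50\|Sv_{f,w}\|^2+C\eta L^2R^2\qquad\text{for all }f\in\mathcal F,\ w\in B(R).$$

We prove it in Appendix B.1, after deducing the theorem.

**Proof** (of Theorem 4) In both parts $K\ge1$. The assumption on $m$ gives $\eta\le c/K$, where $c$ can be made as small as we wish by enlarging the constant $C$ in the theorem.

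We use (1) to ensure $\hat{\mathcal L}(f^\star,w^\star)\le500\,\mathsf{OPT}$. We also use Lemma 8 with $(f_0,w_0)=(f^\star,w^\star)$ and a deterministic radius $R\ge\|w^\star\|$ chosen below. For $v=v_{\hat f,\hat w}$, the triangle inequality gives
$$\mathcal L(\hat f,\hat w)\le2\,\mathsf{OPT}+2\|v\|^2,\qquad \|Sv\|^2\le2\hat{\mathcal L}(\hat f,\hat w)+2\hat{\mathcal L}(f^\star,w^\star).$$
On these two events, provided that $\hat w\in B(R)$, we obtain
$$\mathcal L(\hat f,\hat w)\lesssim\mathsf{OPT}+\hat{\mathcal L}(\hat f,\hat w)+\eta L^2R^2.\tag{6}$$

*Part (a).* We use three more events:
$$\|Sy\|^2\le500\|y\|^2,\qquad\|SXw^\star\|^2\le500\|w^\star\|^2,\qquad\|w\|^2\le100\|SXw\|^2\ \text{ for all }w.$$
The first two are instances of (1). For the third, apply Lemma 8 to the identity link with $w_0=0$ and $L=R=1$. For small $c$ it gives $1\le50\|SXw\|^2+1/2$ on the unit sphere, and the claim follows by homogeneity. All five events hold together with probability at least $0.99$.

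On these events $\mathcal R_\lambda\subset B(R)$, where
$$R^2=\|w^\star\|^2+\frac{50000\|y\|^2}{\lambda}\lesssim\frac{\mathsf{OPT}+L^2\|w^\star\|^2}{\lambda}.$$
Here we used $\|y\|^2\le2\,\mathsf{OPT}+2L^2\|w^\star\|^2$ and $\lambda\le L^2$. Since $\eta\le c\varepsilon\lambda/L^4$ and $\varepsilon\le L^2$,
$$\eta L^2R^2\lesssim c\,(\mathsf{OPT}+\varepsilon\|w^\star\|^2).$$

If $w^\star\in\mathcal R_\lambda$, minimality gives $\hat{\mathcal L}(\hat f,\hat w)\le500\,\mathsf{OPT}$. If not, comparison with the feasible point $w=0$ gives
$$\hat{\mathcal L}(\hat f,\hat w)\le\|Sy\|^2<\lambda\|SXw^\star\|^2\le500\lambda\|w^\star\|^2.$$
Substituting in (6) proves (4), for $c$ small and $C_0$ large enough.

*Part (b).* Define $R$ by $\lambda R^2=500\,\mathsf{OPT}+\lambda\|w^\star\|^2$. Comparison with $(f^\star,w^\star)$ gives
$$\hat{\mathcal L}(\hat f,\hat w)+\lambda\|\hat w\|^2\le\lambda R^2,$$
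so $\hat w\in B(R)$. Taking $c\le1/(2C_0)$ ensures $\eta L^2\le\lambda$. Then (6) gives $\mathcal L(\hat f,\hat w)\lesssim\mathsf{OPT}+\lambda\|w^\star\|^2$, with an implied constant independent of $C_0$. Since $\lambda=\varepsilon/(2C_0)$, this is $\varepsilon$-accuracy when $C_0$ is large enough. ∎

### B.1 Proof of Lemma 8

The case $R=0$ is trivial. Otherwise, replace $w$ by $w/R$ and each link $f$ by $t\mapsto f(Rt)/(LR)$, so that $L=R=1$.

Put $a=(mn)^{-1/2}$. For each $s\in(0,1]$ we use a deterministic set $\mathcal G_s\subset\mathrm{Lip}_1$ with $\ln|\mathcal G_s|\le H/s$, such that every $f\in\mathcal F$ has some $g\in\mathcal G_s$ with
$$|f(t)-g(t)|\le s\max\{|t|,a\}\qquad\text{for }|t|\le1.\tag{7}$$
For a known link, take $\mathcal G_s=\mathcal F$ and $H=0$. For an unknown link, Lemma 9 below supplies such sets with $H\lesssim\log(mn)$.

**Step 1: pass to the second sample.** For any $f\in\mathrm{Lip}_1$ and $w\in\mathbb R^d$, define
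$$h_{f,w}(j)=\begin{cases}|(v_{f,w})_j|/r_j,&r_j\ge a,\\0,&r_j<a.\end{cases}$$
If $w\in B(1)$, then $|(v_{f,w})_j|\le2r_j$. Hence $h_{f,w}\le2$, and the rows with $r_j<a$ contribute at most $4na^2=4/m$ to $\|v_{f,w}\|^2$. Write $\mathbb E'$ for expectation over the second sample. Since $p_j=r_j^2/d$,
$$\|v_{f,w}\|^2\le\frac4m+\frac dm\,\mathbb E'\sum_ih_{f,w}(j'_i)^2,\qquad\|Sv_{f,w}\|^2\ge\frac dm\sum_ih_{f,w}(j_i)^2.$$
Taking suprema over $\mathcal F\times B(1)$, we get
$$\mathbb E\sup_{f,w}\big(\|v_{f,w}\|^2-50\|Sv_{f,w}\|^2\big)\le\frac4m+\frac dm\,\mathbb E\,\Gamma,\tag{8}$$
where
$$\Gamma=\sup_{f,w}\sum_i\big(h_{f,w}(j'_i)^2-50\,h_{f,w}(j_i)^2\big).$$

**Step 2: count at one threshold.** Condition on the unordered pairs $\{j_i,j'_i\}$. Let $U$ consist of the vectors $x_j/r_j$ for the indices $j$ that occur in these pairs and have $r_j\ge a$. If $U$ is empty, then $\Gamma=0$. Otherwise take the sets $W_k$ of Lemma 6, which the conditioning fixes. For $s\in(1/m,1]$, define
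$$Z_s=\sum_{k\ge0}\ \sum_{u\in W_k}\ \sum_{g\in\mathcal G_s}\frac{(3/2)^{\Delta(\{j\,:\,h_{g,u}(j)>3s\})}}{(12m^2)^k\,|\mathcal G_s|}.$$
By Lemma 7, $\mathbb EZ_s\le\sum_k2^{-k}=2$.

Take any $f\in\mathcal F$ and $w\in B(1)$, and write $h=h_{f,w}$. Choose $g$ as in (7) and $u\in W_{k_w(s)}$ as in Lemma 6. If $j$ occurs in either sample and $r_j\ge a$, then
$$|f(\langle x_j,w\rangle)-g(\langle x_j,u\rangle)|\le|(f-g)(\langle x_j,w\rangle)|+|\langle x_j,w-u\rangle|\le2sr_j.$$
So $|h-h_{g,u}|\le2s$ on both samples. Among the sampled indices, the set $A=\{j:h_{g,u}(j)>3s\}$ therefore contains all those with $h>5s$, and only ones with $h>s$. Consequently
$$\begin{aligned}\#\{i:h(j'_i)>5s\}-2\,\#\{i:h(j_i)>s\}&\le\Delta(A)\\&\le3\big(k_w(s)\ln(12m^2)+H/s+Z_s\big).\end{aligned}\tag{9}$$
For the last inequality, bound the term of $Z_s$ indexed by $(k_w(s),u,g)$ by the whole sum and take logarithms. Then use $\ln Z_s\le Z_s$ and $\ln(3/2)>1/3$.

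**Step 3: integrate.** For $b\in[0,2]$,
$$\int_{1/m}^1\mathbf 1[b>5s]\,2s\,ds\ge\frac{b^2}{25}-\frac1{m^2},\qquad\int_{1/m}^1\mathbf 1[b>s]\,2s\,ds\le b^2.$$
Integrating (9) against $2s\,ds$ and applying Lemma 6 gives
$$\frac1{25}\sum_ih(j'_i)^2-2\sum_ih(j_i)^2\le\frac1m+3\ln(12m^2)+6H+3\int_{1/m}^1Z_s\,2s\,ds.$$
The right side does not depend on $(f,w)$, so it bounds $\Gamma/25$. As $\mathbb EZ_s\le2$, we conclude that $\mathbb E\,\Gamma\lesssim\log m+H$.

The expectation in (8) is therefore $O(\eta)$. The supremum there is nonnegative, since $v_{f_0,w_0}=0$. Markov's inequality completes the proof. ∎

## Appendix C. Proof of Theorem 5

It remains to supply the sets $\mathcal G_s$ for an unknown link.

**Lemma 9** (Zigzag approximation)**.** *For $a,s\in(0,1]$ there is a set $\mathcal G_s\subset\mathrm{Lip}_1$ with $\ln|\mathcal G_s|\lesssim s^{-1}\ln(2/a)$ such that every $f\in\mathrm{Lip}_1$ satisfies (7) for some $g\in\mathcal G_s$.*

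**Proof** (of Theorem 5) With $a=(mn)^{-1/2}$, Lemma 9 gives $H\lesssim\log(mn)$, as required in Appendix B.1. So Lemma 8 holds for $\mathcal F=\mathrm{Lip}_L$. Since $d\le n$, the assumption $m\ge CKd\log(Kn)$ again gives $\eta\le c/K$. The proof of Theorem 4 never used $\hat f=f^\star$, and applies verbatim. ∎

### C.1 Proof of Lemma 9

Define knots by $t_0=0$ and $t_{k+1}=t_k+\ell_k$, where $\ell_k=\frac s2\max\{t_k,a\}$. Each step multiplies $t_k+a$ by at least $1+s/4$. Hence $t_N\ge1$ for
$$N=\left\lceil\frac{\ln(2/a)}{\ln(1+s/4)}\right\rceil\lesssim\frac{\ln(2/a)}s.$$
Let $\mathcal G_s$ consist of the continuous functions that vanish at $0$, have slope $+1$ or $-1$ on each of the $2N$ intervals $\pm[t_k,t_{k+1}]$ with $k<N$, and are constant beyond $\pm t_N$. There are $4^N$ of them. The knots depend continuously on $s$, so $Z_s$ in Appendix B.1 is measurable in $s$.

Given $f$, build $g$ outward from $0$. On $[t_k,t_{k+1}]$, choose slope $+1$ if $f(t_k)\ge g(t_k)$, and slope $-1$ otherwise. In the first case, the error $e=f-g$ starts nonnegative, is nonincreasing, and falls by at most $2\ell_k$. The second case is symmetric. In either case,
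$$|e(t)|\le\max\{|e(t_k)|,\,2\ell_k\}\qquad\text{for }t\in[t_k,t_{k+1}].$$
Since $e(0)=0$ and the lengths $\ell_k$ are nondecreasing, induction gives $|e(t)|\le2\ell_k\le s\max\{t,a\}$ on this interval. The same construction on the negative half-line proves (7). ∎
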